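# THE NUMBER OF SQUARE ROOTS NEEDED FOR AN $L_p$ NORM IN THE OBJECTIVE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $p=a/b>1$ be a fraction in lowest terms and $S$ a real matrix of rank $r\ge1$. We show that $\|Sx\|_p$ can be expressed exactly by at most $(r-1)\lceil\log_2a\rceil+3(r+2)^3$ square roots of positive semi-definite quadratic forms, however many rows $S$ has. Auxiliary variables, linear inequalities and the sizes of the forms are not counted. At least $(r-1)(\lceil\log_2a\rceil-1)$ square roots are necessary for every $S$ if $p<2$, and for every $p$ if the rows of $S$ are independent. No similar bound holds for a system of norm constraints: $m$ of them in nine variables can require $\sqrt{2m}$ square roots.

## Introduction

Mond and Schechter [10] gave a duality theory for the problem

$$(P)\qquad \text{Minimize } f(x)+\|Sx\|_p\quad\text{subject to } g(x)\ge0,$$

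with $f$ and $g$ differentiable and $S$ of size $k\times n$. The matrix enters their dual only through the set

$$C=\{S'v\mid \|v\|_q\le1\},\qquad 1/p+1/q=1,$$

where a prime denotes transposition. Their paper ends by reducing the case $p=2$ to the dual pair of Mond [9]. The $k$ rows collapse into $B=S'S$, and one square root $(x'Bx)^{1/2}$ remains, however large $k$ is. We ask how far this reduction extends to other exponents.

A *square root constraint*, or second-order cone constraint, is an inequality $|U(z)|\le t(z)$, where $U$ and $t$ are affine and $|\cdot|$ is the Euclidean norm in any finite dimension. Suppose a convex set $K$ is a projection of the solution set of finitely many linear inequalities and square root constraints. Let $N(K)$ be the least possible number of the latter, and put

$$N(S,p)=N(\{(x,\tau)\mid \|Sx\|_p\le\tau\}).$$

For irrational $p$ even the $p$ norm on $R^2$ is not semialgebraic. So throughout, $p=a/b>1$ is in lowest terms, $\ell=\lceil\log_2a\rceil$, and $r\ge1$ is the rank of $S$. Our main result is

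$$N(S,p)\le(r-1)\ell+3(r+2)^3 .$$

With the lower bound of Section 5 this gives

$$N(S,p)=(r-1)\log_2a+O(r^3)\qquad(1<p<2)$$

for every $S$, with an absolute implied constant. The same number counts the square roots needed for $C$. We give no bound on the number of linear inequalities used.

The exact reformulations of Morenko, Vinel, Yu and Krokhmal [11], Wang [16], and Blanco and Martínez-Antón [2] treat the rows separately and use about $k\log_2a$ square roots. Wang shows that $\ell$ is optimal for one row within a restricted class of formulations. Row sampling [4] removes the dependence on $k$, but only approximately. For even integers $p$, Carathéodory's theorem reduces $k$ exactly to at most $\binom{r+p-1}{p}$. The lower bound of Fawzi and Safey El Din [6] concerns cones of bounded size and does not apply to $N$.

The main difficulty is that the curvature of the norm may vanish or become infinite along $k$ hyperplanes in arbitrary position. We separate the rows near each point according to their orders of magnitude, and then make the same square roots serve many different neighbourhoods.

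## 1. The factorization lemma

A *Lorentz cone* is a set $\{(t,u)\mid |u|\le t\}$, and $K^*$ denotes the cone of linear functionals that are non-negative on $K$. The following is a variant of the theorems of Yannakakis [17] and Gouveia, Parrilo and Thomas [8]. Part (ii) shows that differentiable concave constraints, as allowed in [9] and [10], cannot save any square roots under a Slater condition.

LEMMA 1.1. *For a closed convex cone $K$ the following are equivalent.*

(i) $N(K)\le N$.

(ii) *$K$ is a projection of the solution set of a finite system consisting of linear inequalities, at most $N$ square root constraints, and constraints $g_i\ge0$, where the $g_i$ are concave, differentiable and all positive at some solution.*

(iii) *There are a product $Q$ of finitely many half-lines and at most $N$ Lorentz cones, and maps $A:K\to Q$, $B:K^*\to Q$, with*

$$y'x=A(x)'B(y).\tag{1}$$

*The maps may be chosen semialgebraic. For* (i) *to hold, it is enough to have* (1) *on $X\times Y$, where $X$ generates $K$ and $K=\{x\mid y'x\ge0 \text{ for all } y\in Y\}$.*

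PROOF. Clearly (i) implies (ii). Assume (ii). A square root constraint that is never strict maps the solution set onto a convex subset of the boundary of a Lorentz cone. Such a subset lies in a ray, so the constraint can be replaced by linear ones. By averaging, we may therefore suppose that some solution satisfies all the non-linear constraints strictly.

Fix a solution $z_0$ lying over $x=0$. Let $l_i$ be the affine functions tangent at $z_0$ to the linear and concave constraint functions. They are non-negative on the solution set. For $y\in K^*$ the function $y'x$ attains its minimum $0$ at $z_0$. The Kuhn–Tucker conditions [14, Theorems 28.2 and 28.3] give $\beta_j\ge0$, $\lambda_i\ge0$ and $|v_j|\le1$ such that the affine function

$$y'x-\sum_j\beta_j(t_j-v_j'U_j)-\sum_i\lambda_il_i$$

has zero gradient and vanishes at $z_0$. It is therefore identically zero. Let $A(x)$ list the values of $(t_j,U_j)$ and $l_i$ at a solution over $x$, and let $B(y)$ list the $\beta_j(1,-v_j)$ and $\lambda_i$. This gives (iii). If we start from a system as in (i), both choices can be made semialgebraically [5, Chapter 6].

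Finally, if (1) holds on $X\times Y$, then $K$ is the set of $x$ for which some $w\in Q$ satisfies $y'x=w'B(y)$ for all $y\in Y$. These equations define a linear subspace, so finitely many of them suffice. This gives (i). ∎

## 2. Notation and preliminaries

A *kernel* is a real function on a product set $X\times Y$. It is *elementary* if it is a finite sum of products $f(x)g(y)$ of non-negative functions. No continuity is required. Hence, given finite partitions of $X$ and $Y$, a kernel is elementary as soon as it is elementary on each product of two parts.

An *expansion of length $N$* of a kernel $D$ is an identity

$$D(x,y)=\sum_{j=1}^N\alpha_j(x)\beta_j(y)\,|u_j(x)-v_j(y)|^2+(\text{an elementary kernel}),\tag{2}$$

where $\alpha_j,\beta_j\ge0$ and $u_j,v_j$ are bounded maps into a Euclidean space. It is *bounded* if the $\alpha_j$ and $\beta_j$ are bounded too. We call the $N$ displayed terms its *squares*. Identities of a similar kind were used by Scheiderer [15] to represent plane convex sets.

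The vectors $(1+|u|^2,\,1-|u|^2,\,2u)$ and $(1+|v|^2,\,|v|^2-1,\,-2v)$ lie in a Lorentz cone and have inner product $2|u-v|^2$. So an expansion of length $N$ of $y'x$ gives a factorization (1) with $N$ Lorentz cones.

LEMMA 2.1. *If $D=\sum_{i=1}^m f_i(x)g_i(y)$ with bounded $f_i,g_i$, and $D\ge c>0$, then $D$ is elementary.*

PROOF. Let $|f_i|,|g_i|\le M$. After partitioning $X$ and $Y$ we may suppose that each of these functions varies by at most $\varepsilon=c/(2mM)$. Fix a point $(x_0,y_0)$. Then

$$D-D(x_0,y_0)=\sum_i\big[(f_i-f_i(x_0))g_i+f_i(x_0)(g_i-g_i(y_0))\big]$$

is a sum of $2m$ products $fg$ with $|f|\le M_1$, $|g|\le M_2$ and $M_1M_2=\varepsilon M$. For each of them

$$M_1M_2+fg=\tfrac12(M_1+f)(M_2+g)+\tfrac12(M_1-f)(M_2-g)$$

is elementary. Since $D(x_0,y_0)\ge2m\varepsilon M$, so is $D$. ∎

The next lemma uses the folding device of Ben-Tal and Nemirovski [1].

LEMMA 2.2. *For any $\varepsilon>0$, one may arrange that $|u_j|,|v_j|\le\varepsilon$ in* (2) *without changing $N$, the $\alpha_j$ or the $\beta_j$.*

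PROOF. Write $s_\pm=\max(\pm s,0)$. Then

$$(s-t)^2=(|s|-|t|)^2+4(s_+t_-+s_-t_+).$$

Suppose a coordinate of $u_j$ and the same coordinate of $v_j$ take values in $[-h,h]$. The identity lets us replace both by their absolute values, at the cost of an elementary kernel. Subtracting $h/2$ from both puts their values in $[-h/2,h/2]$. Repeat this in every coordinate. ∎

Put $t^*=\operatorname{sgn}(t)|t|^{p-1}$ and

$$d(s,t)=|s|^p-p\,s\,t^*+(p-1)|t|^p .$$

This function is continuous, vanishes when $s=t$, and is positive otherwise. For a function $f$ we write $d[f]$ for the kernel $d(f(x),f(y))$. The following lemma restates the construction of [11] and [16].

LEMMA 2.3. *On $[0,1]^2$ the kernel $d$ has a bounded expansion of length $\ell$.*

PROOF. Let $X_1,X_2,X_3>0$, let $c_1,c_2,c_3$ be non-negative integers with sum $2^m$, and put $X=\prod X_i^{c_i/2^m}$. We claim that $\sum c_iX_i-2^mX$ is a sum of at most $m$ terms $c(\sqrt U-\sqrt V)^2$, where $c>0$ and $U,V$ are weighted geometric means of the $X_i$.

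For $m=0$ the expression is zero. For $m>0$, either all the $c_i$ are even or exactly two are odd, say $c_1\le c_2$. In the second case

$$c_1X_1+c_2X_2=c_1(\sqrt{X_1}-\sqrt{X_2})^2+2c_1\sqrt{X_1X_2}+(c_2-c_1)X_2 .$$

This splits off one term and leaves three numbers with even coefficients, the same coefficient sum and the same mean $X$. Halving the coefficients proves the claim by induction.

Now take $m=\ell$, $(X_i)=(s^p,t^p,st^{p-1})$ and $(c_i)=(b,a-b,2^\ell-a)$. Then $X=X_3$ and the expression equals $b\,d(s,t)$. Each term has the form $c\,s^et^f(s^g-t^g)^2$ with non-negative exponents. The identity extends to $[0,1]^2$ by continuity. ∎

## 3. Points with no zero coordinate

Near a point with no zero coordinate, the cost can be bounded independently of both $p$ and $k$. We begin with polynomials.

LEMMA 3.1. *Let $H(z,\tilde z)$ be a symmetric $m\times m$ matrix of polynomials in $z,\tilde z\in R^m$, positive definite at $(z^0,z^0)$. Then $W=(z-\tilde z)'H(z-\tilde z)$ has a bounded expansion of length $4m$ on $O\times O$, for some neighbourhood $O$ of $z^0$.*

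PROOF. Take $z^0=0$, and write $\Delta u=u(z)-u(\tilde z)$ and $\delta=|z-\tilde z|^2$. Let $\mathcal C$ be the convex cone generated by the polynomials

$$(1\pm z_i)(1\pm\tilde z_i)(\Delta u)^2,$$

with $u$ any polynomial and all four choices of sign. Collecting terms with the same weight shows that each member of $\mathcal C$ has a bounded expansion of length $4m$ on $[-1,1]^m\times[-1,1]^m$. Write $W_1\preceq W_2$ if $W_2-W_1\in\mathcal C$.

Let $\omega$ be any of $\pm1,\pm z_i,\pm\tilde z_i,\pm z_i\tilde z_i$. Then $(1\pm\omega)(\Delta u)^2\in\mathcal C$, and

$$(\Delta u)^2+(\Delta v)^2-2\omega\,\Delta u\,\Delta v=\tfrac12(1+\omega)(\Delta(u-v))^2+\tfrac12(1-\omega)(\Delta(u+v))^2 .$$

Rescaling $u$ and $v$ gives

$$\omega\,\Delta u\,\Delta v\preceq\varepsilon(\Delta u)^2+(4\varepsilon)^{-1}(\Delta v)^2\qquad(\varepsilon>0).\tag{3}$$

We first show that $(\Delta u)^2\preceq M_u\delta$ for every monomial $u$ and a suitable constant $M_u$. Multiply the identity

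$$\Delta(z_i^2u)=(z_i+\tilde z_i)\Delta(z_iu)-z_i\tilde z_i\,\Delta u$$

by its left side, and apply (3) with $\varepsilon=1/4$ to the three resulting terms. This gives

$$(\Delta(z_i^2u))^2\preceq8(\Delta(z_iu))^2+4(\Delta u)^2 .$$

Let $\sigma$ be the sum of $(\Delta u)^2$ over the $2^m$ square-free monomials. By induction on the degree, $(\Delta u)^2\preceq M\sigma$ for every monomial $u$, with $M$ depending on $u$. Hence for each $\varepsilon>0$ there is $M_\varepsilon$ such that, for all $i$ and all square-free $u$,

$$(\Delta(z_iu))^2=z_i\tilde z_i(\Delta u)^2+\Delta z_i\,\Delta(z_iu^2)\preceq(\Delta u)^2+\varepsilon\sigma+M_\varepsilon\delta .$$

Every square-free monomial is reached from $u=1$ in at most $m$ such steps, so $\sigma\preceq m2^m(\varepsilon\sigma+M_\varepsilon\delta)$. Taking $\varepsilon<1/(m2^m)$ bounds $\sigma$ by a multiple of $\delta$, which proves the assertion.

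Let $\mathcal D$ be the linear span of the kernels $\omega\,\Delta u\,\Delta v$. By (3), each $V\in\mathcal D$ satisfies $-M\delta\preceq V\preceq M\delta$ for some $M$.

We claim that $\mathcal D$ contains $(z-\tilde z)'G(z-\tilde z)$ for every polynomial matrix $G$. Indeed, if $\sum c_{uv}u(z)v(\tilde z)$ has $c_{uv}=c_{vu}$ and vanishes for $z=\tilde z$, then it equals $-\frac12\sum c_{uv}\Delta u\,\Delta v$. Split $G$ into its even and odd parts under the exchange of $z$ and $\tilde z$. The even part contributes one symmetric polynomial of this kind. The odd part contributes $\sum_i(z_i-\tilde z_i)V_i$, with each $V_i$ of this kind. This proves the claim.

Finally,

$$h^{-2}W(hz,h\tilde z)=W_0+\sum_{j\ge1}h^jW_j,$$

where the sum is finite, $W_j\in\mathcal D$, and $c\delta\preceq W_0$ for some $c>0$. The left side therefore lies in $\mathcal C$ for small $h>0$. ∎

For $w,\tilde w>0$ we have

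$$d(w^b,\tilde w^b)=w^a-p\,w^b\tilde w^{a-b}+(p-1)\tilde w^a=(w-\tilde w)^2\pi(w,\tilde w),\tag{4}$$

where $\pi$ is a polynomial and $\pi(w,w)=\frac12a(a-b)w^{a-2}>0$.

LEMMA 3.2. (a) *If $f$ is continuous and positive near $\xi^0$, then $d[f]$ has a bounded expansion of length $4$ near $(\xi^0,\xi^0)$.*

(b) *Let $M\subseteq R^s$ be a subspace of dimension $\rho$, let $\xi^0\in M$ have no zero coordinate, and let $c_i>0$. Then $\sum_{i=1}^sc_i\,d(\xi_i,\eta_i)$ has a bounded expansion of length $4(\rho+2)$ near $(\xi^0,\xi^0)$ in $M\times M$.*

PROOF. For (a), use (4) and Lemma 3.1 with $m=1$ and $z=f^{1/b}$.

For (b), since $d(-s,-t)=d(s,t)$, we may suppose that $\xi^0$ is positive. Put $w_i=\xi_i^{1/b}$ and $\tau=\sum w_i$. Let $\omega$ and $\chi$ range over the $s$-tuples of $b$'th roots of unity, and set

$$\Phi(Z)=\prod_\omega(Z-\omega'w),\qquad \Psi_i(Z)=\sum_\omega\omega_iw_i\prod_{\chi\ne\omega}(Z-\chi'w).$$

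The coefficients are real polynomials in $w$, unchanged when any $w_i$ is multiplied by a $b$'th root of unity. They are therefore polynomials in $\xi$.

Let $\kappa$ be the derivative of $\Phi$ at $\tau$. It is the product of the numbers $\sum_i(1-\omega_i)w_i$ over $\omega\ne(1,\dots,1)$. These have positive real parts, so $\kappa\ne0$. Also $\Psi_i(\tau)=w_i\kappa$.

Let $z\in R^{\rho+2}$ consist of $\rho$ linear coordinates on $M$, together with $\tau$ and $1/\kappa$. We have shown that $w$ is a polynomial function of $z$. Conversely, $\kappa$ and the first $\rho+1$ entries of $z$ are polynomials in $w$, and $\Delta(1/\kappa)=-\Delta\kappa/(\kappa\tilde\kappa)$. Here tildes denote values at $\eta$. It follows that

$$\Delta w=G_1\Delta z,\qquad \Delta z=G_2\Delta w,$$

for matrices $G_1,G_2$ of polynomials in $z,\tilde z$.

By (4) our kernel is $(\Delta w)'\Pi\,\Delta w$, where $\Pi$ is diagonal with entries $c_i\pi(w_i,\tilde w_i)$. For any $c$ this equals

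$$(\Delta z)'\big[cI+G_1'(\Pi-cG_2'G_2)G_1\big]\Delta z .$$

For small $c>0$ the bracket is positive definite at the base point, and Lemma 3.1 applies. ∎

## 4. The upper bound

Let $L\subseteq R^k$ be the range of $S$, and discard any coordinate that vanishes identically on $L$. The epigraph of $\|Sx\|_p$ maps linearly onto

$$K=\{(x,\tau)\in L\times R\mid\|x\|_p\le\tau\}$$

and is the full inverse image of $K$. Hence $N(S,p)=N(K)$. In this section $x$ and $y$ lie in $L$.

Put $E=\{1,\dots,k\}$. For $F\subseteq E$ let $x_F=(x_i)_{i\in F}$ and

$$t_F(x)=\|x_F\|_p,\qquad D_F(x,y)=p\Big(t_F(x)t_F(y)^{p-1}-\sum_{i\in F}x_iy_i^*\Big).$$

The points $(x,\|x\|_p)$ generate $K$, and the inequalities $\tau\|y\|_p^{p-1}\ge\sum x_iy_i^*$, $y\in L$, define it. So $N(S,p)$ is at most the length of any expansion of $D_E$ on $L\times L$.

The *rank* of $F$ is the dimension of the span of the functionals $x_i$, $i\in F$, on $L$. We call $F$ a *flat* if it contains every $i$ for which $x_i$ lies in this span. Nested flats of equal rank coincide. For a non-empty flat let

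$$\Omega_F=\{x_F\mid x\in L,\ t_F(x)=1\}.$$

For $\xi,\eta\in\Omega_F$ and $G\subseteq F$, direct substitution gives

$$D_F-D_G=d[t_G]+\sum_{i\in F\setminus G}d(\xi_i,\eta_i).\tag{5}$$

Choose $\lambda_1,\dots,\lambda_k\in(0,1)$ with the following property: *if $\lambda_i|x_i|$ has the same non-zero value for all $i\in I$ at some $x\in L$, then the functionals $x_i$, $i\in I$, are independent.* To do so, fix a non-trivial relation $\sum_Ic_ix_i=0$ for each dependent set $I$, and avoid the finitely many equations $\sum_I\pm c_i/\lambda_i=0$.

Put $\mu_E=\infty$, and for $G\ne E$ put

$$\mu_G(x)=\min_{i\notin G}\lambda_i|x_i|,\qquad T_G=(t_G^p+\mu_G^p)^{1/p}.$$

Say that a flat $F$ is *separated at $x$* if $t_F(x)<\mu_F(x)$. Then every $|x_i|$ with $i\in F$ is smaller than every $|x_j|$ with $j\notin F$. Consequently *the flats separated at a point are nested, and at most one has any given rank.*

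For pairs of points at which $G\neq E$ is separated, define

$$J_G(x,y)=T_G(x)T_G(y)^{p-1}\,d[t_G/T_G].\tag{6}$$

This kernel will carry all the dependence on $a$. Note that $J_\emptyset=0$.

LEMMA 4.1. *Let $F$ be a flat of rank $\rho\ge1$, let $\xi^0\in\Omega_F$, and let $G\subsetneq F$ be the flat $\{i\in F\mid\xi^0_i=0\}$. There are a neighbourhood $O$ of $\xi^0$ in $\Omega_F$ and a kernel $H$ on $O\times O$, having a bounded expansion of length $8\rho+12$, with the following property.*

*Suppose that $F$ is separated at $x$ and at $y$, and that $\xi=x_F/t_F(x)$ and $\eta=y_F/t_F(y)$ are defined and lie in $O$. Then $G$ is separated at $x$ and at $y$, and*

$$D_F(x,y)-D_G(x,y)=J_G(x,y)+t_F(x)t_F(y)^{p-1}H(\xi,\eta).\tag{7}$$

PROOF. On $\Omega_F$ put $\mu(\xi)=\min_{i\in F\setminus G}\lambda_i|\xi_i|$ and $T=(t_G^p+\mu^p)^{1/p}$. Choose $O$ so that $t_G<\mu$ on $O$ and the coordinates in $F\setminus G$ have constant signs there.

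If $F$ is separated at $x$, the minimum defining $\mu_G(x)$ is attained in $F\setminus G$. So $\mu_G(x)=t_F(x)\mu(\xi)$, and $G$ is separated at $x$. The same holds for $y$.

Expanding both sides shows that

$$d[t_G]+d[\mu]=d[T]+T(\xi)T(\eta)^{p-1}\big(d[t_G/T]+d[\mu/T]\big).$$

Together with (5) and homogeneity, this gives (7) with

$$H=d[T]+T(\xi)T(\eta)^{p-1}d[\mu/T]+\sum_{i\in F\setminus G}d(\xi_i,\eta_i)-d[\mu].$$

It remains to expand $H$, shrinking $O$ as needed. By Lemma 3.2(a), the first two terms cost $8$ squares together.

Let $I$ be the set of indices attaining the minimum $\mu(\xi^0)$. By the choice of the $\lambda_i$ we have $|I|\le\rho$. Near $\xi^0$ we have $\mu=\min_{i\in I}f_i$, where $f_i=\lambda_i|\xi_i|$. For positive functions $f$ and $g$,

$$d[f]+d[g]-d[\min(f,g)]-d[\max(f,g)]=p\sum_\pm(f-g)_\pm(\xi)\,(f^{p-1}-g^{p-1})_\mp(\eta),$$

which is elementary. Using this $|I|-1$ times, we write $\sum_Id[f_i]-d[\mu]$ as an elementary kernel plus $|I|-1$ kernels $d[f]$ with $f$ positive and continuous. These cost at most $4(\rho-1)$ squares.

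Since $d[f_i]=\lambda_i^p\,d(\xi_i,\eta_i)$, what is left of $H$ is $\sum_{F\setminus G}c_i\,d(\xi_i,\eta_i)$, where each $c_i$ is $1$ or $1-\lambda_i^p$. By Lemma 3.2(b) this costs at most $4(\rho+2)$ squares. The total is $8\rho+12$. ∎

THEOREM 4.1. *For every rational $p=a/b>1$ and every real matrix $S$ of rank $r\ge1$,*

$$N(S,p)\le(r-1)\lceil\log_2a\rceil+3(r+2)^3 .$$

PROOF. We construct an expansion of $D_E$ in four steps.

*The cubes.* Let $F$ be a flat of rank $\rho\ge1$, and identify $\{x_F\mid x\in L\}$ with $R^\rho$. For $\gamma=0,\dots,\rho$, the *cubes of colour $\gamma$* are the open cubes of the grid of mesh $h$ shifted by $\gamma h/(\rho+1)$ in every coordinate. Cubes of one colour are disjoint.

A given coordinate of a point is at distance less than $h/(2\rho+2)$ from the grid values of at most one colour. Since there are $\rho$ coordinates and $\rho+1$ colours, we can assign to each $\xi\in\Omega_F$ a cube $V(\xi)$ whose complement is at distance at least $h/(2\rho+2)$ from $\xi$.

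Keep only the finitely many cubes that intersect $\Omega_F$. By compactness we can choose $h$ so small that each $V\cap\Omega_F$ lies in a neighbourhood given by Lemma 4.1. Attach the corresponding flat $G(V)$ and kernel $H_V$ to $V$.

Do this for every non-empty flat. Each cube is regarded as labelled by its flat, whose rank we also call the rank of the cube. By (5) with $G=\emptyset$ and compactness, there is $c>0$ such that for all these flats

$$D_F(\xi,\eta)\ge c\qquad(\xi\in\Omega_F,\ \eta\in\Omega_F\setminus V(\xi)).\tag{8}$$

*The paths.* Say that $y$ *meets* a cube $V$ of the flat $F$ if $F$ is separated at $y$, $t_F(y)>0$ and $y_F/t_F(y)\in V$. A point meets at most one cube of any given rank and colour.

Given $x$, put $F_0=E$. As long as $t_{F_i}(x)>0$, put

$$V_i=V\big(x_{F_i}/t_{F_i}(x)\big),\qquad F_{i+1}=G(V_i).$$

The ranks decrease strictly, so the process stops. We call $V_0,V_1,\dots$ the *path* of $x$. By Lemma 4.1 and induction, every $F_i$ is separated at $x$, and $x$ meets every cube of its path.

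*The squares.* Fix bounded expansions of the finitely many $H_V$, and the expansion of $d$ in Lemma 2.3. Let $M$ bound all their factors $\alpha$ and $\beta$. By Lemma 2.2 we may suppose that all their vectors $u,v$ have norm at most $\varepsilon$, where $\varepsilon$ will be chosen last. Adding zero coordinates, we let all these vectors lie in one space.

We define two kinds of groups of squares on $L\times L$. Every function is zero wherever it is not specified.

(I) For each rank $\rho\in\{1,\dots,r\}$ and each colour there is a group of $8\rho+12$ squares. If the path of $x$ contains a cube $V$ of this rank and colour, with flat $F$, we take $\alpha$ and $u$ from the expansion of $H_V$ at $x_F/t_F(x)$, and multiply $\alpha$ by $t_F(x)$. If $y$ meets a cube $\tilde V$ of this rank and colour, with flat $\tilde F$, we take $\beta$ and $v$ from the expansion of $H_{\tilde V}$ at $y_{\tilde F}/t_{\tilde F}(y)$, and multiply $\beta$ by $t_{\tilde F}(y)^{p-1}$.

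(II) For each rank $\rho\in\{1,\dots,r-1\}$ there is a group of $\ell$ squares. If one of the flats $G=F_{i+1}$ of $x$ has rank $\rho$, we take $\alpha$ and $u$ from the expansion of $d$ at $t_G(x)/T_G(x)$, and multiply $\alpha$ by $T_G(x)$. If a flat $\tilde G$ of rank $\rho$ is separated at $y$, we take $\beta$ and $v$ from the same expansion at $t_{\tilde G}(y)/T_{\tilde G}(y)$, and multiply $\beta$ by $T_{\tilde G}(y)^{p-1}$.

The number of squares is

$$N_0=(r-1)\ell+\sum_{\rho=1}^r(\rho+1)(8\rho+12)\le(r-1)\ell+3(r+2)^3 .$$

Let $W$ be their sum. We must show that $D_E-W$ is elementary.

*The remainder.* Partition the points $x$ by their paths. Partition the points $y$ according to which cubes they meet, which flats are separated at them, and which $t_F(y)$ vanish. Both partitions are finite, so we may work on one product of two parts.

Let $j$ be the first index for which $y$ does not meet $V_j$. If there is none, let $j$ be the index at which the path stops. Put $F=F_j$. This flat is separated at $y$, either by Lemma 4.1 or because $F=E$. We have

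$$D_E=\sum_{i<j}(D_{F_i}-D_{F_{i+1}})+D_F .$$

For $i<j$ both points meet $V_i$. By (6) and (7), the $i$'th difference is then an elementary kernel plus the group (I) for $V_i$ and the group (II) for the rank of $F_{i+1}$. The latter is absent if $F_{i+1}=\emptyset$. Different values of $i$ use different groups. It remains to treat $D_F-W_1$, where $W_1$ is the sum of the unused groups.

If the path stops at $j$, then $t_F(x)=0$ and $D_F=W_1=0$.

Otherwise, an unused group with $\alpha(x)\ne0$ comes from some $V_i$ with $i\ge j$. Its rank is at most that of $F$ in case (I), and strictly smaller in case (II). Since separated flats are nested, the flats that this group uses at $x$ and at $y$ lie in $F$, properly so in case (II). Now $t_G\le t_F$ for $G\subseteq F$, and $T_G\le t_F$ for $G\subsetneq F$. Hence in these groups

$$\alpha(x)\le M\,t_F(x),\qquad\beta(y)\le M\,t_F(y)^{p-1}.$$

If $t_F(y)=0$, it follows again that $D_F=W_1=0$. If $t_F(y)>0$, then $y_F/t_F(y)\notin V_j$. The kernel

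$$\frac{D_F(x,y)-W_1(x,y)}{t_F(x)\,t_F(y)^{p-1}}$$

is then a finite sum of products of bounded functions, and by (8) it is at least $c-4\varepsilon^2M^2N_0$. None of $c$, $M$, $N_0$ depends on $\varepsilon$, so we can make this number positive. Lemma 2.1 then shows that $D_F-W_1$ is elementary. ∎

## 5. Lower bounds

We show first that the coefficient $r-1$ in Theorem 4.1 cannot be lowered. We need the following bound of Wang [16, Theorem 11] for the mediated sets of Reznick [12].

THEOREM. *Suppose a finite set $M\subset(0,p)$ contains $1$, and each of its points is the midpoint of two distinct points of $M\cup\{0,p\}$. Then $|M|\ge\ell$.*

Let $Q$ be as in Lemma 1.1. Call a Lorentz factor of $Q$ *active* at a pair $(A,B)\in Q\times Q$ if both $A$ and $B$ have non-zero components in it.

LEMMA 5.1. *Let $A,B:(0,1]\to Q$ be bounded and semialgebraic, and put $D(s,t)=A(s)'B(t)$. Suppose that $D(s,s)=0$, and that for some $\kappa>0$ and every $s>0$*

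$$\varepsilon^{-p}D(\varepsilon s,\varepsilon)\to\kappa\,d(s,1)\qquad(\varepsilon\to0^+).\tag{9}$$

*Then for small $s$, at least $\ell-1$ more factors are active at $(A(s),B(s))$ than at $(A(0^+),B(0^+))$.*

PROOF. Near $0$, the component of $A$ or $B$ in any factor is either identically zero or nowhere zero. Since $D(s,s)=0$, the half-lines contribute nothing to $D$ there. For the same reason an active factor has components $\alpha_j(1,u_j)$ and $\beta_j(1,-u_j)$, where $|u_j|=1$. It contributes

$$\tfrac12\alpha_j(s)\beta_j(t)\,|u_j(s)-u_j(t)|^2 .$$

Take Puiseux expansions at $0$ (see [3]). Let $e_j,f_j\ge0$ be the orders of $\alpha_j$ and $\beta_j$. If $u_j$ is not constant near $0$, let $g_j>0$ be the order of $u_j-u_j(0^+)$. For $s\ne1$, the contribution of such a factor to $D(\varepsilon s,\varepsilon)$ is asymptotic to

$$c_j\,\varepsilon^{e_j+f_j+2g_j}s^{e_j}(s^{g_j}-1)^2,\qquad c_j>0 .$$

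These terms are positive, so (9) forces $e_j+f_j+2g_j\ge p$. If $J$ is the set of indices with equality, then

$$\kappa(s^p-ps+p-1)=\sum_{j\in J}c_j\big(s^{e_j}-2s^{e_j+g_j}+s^{e_j+2g_j}\big).$$

Put $M=\{e_j+g_j\mid j\in J\}\subset(0,p)$. The coefficient of $s$ on the left is negative, so $1\in M$. An exponent $e_j$ or $e_j+2g_j$ outside $M$ has a positive coefficient, so it is $0$ or $p$. Wang's theorem now gives $|M|\ge\ell$.

A factor active at $0^+$ stays active nearby and has $e_j=f_j=0$. It can therefore supply only the point $p/2$ of $M$. The other points of $M$, at least $\ell-1$ in number, come from distinct factors that are inactive at $0^+$. ∎

THEOREM 5.1. *Let $S$ have rank $r$. If $1<p<2$, or if the rows of $S$ are linearly independent, then*

$$N(S,p)\ge(r-1)(\lceil\log_2a\rceil-1).$$

PROOF. Choose $r$ independent coordinate functionals on $L$, and let $e_0,\dots,e_{r-1}$ be the dual basis of $L$. For $s,t\in[0,1]^{r-1}$ put

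$$x(s)=e_0+\sum_{j\ge1}s_je_j,\qquad\phi(s)=\|x(s)\|_p,$$

$$D(s,t)=\phi(s)-\phi(t)-\nabla\phi(t)'(s-t).$$

The kernel $D$ is continuous. It is the value at $(x(s),\phi(s))\in K$ of the supporting functional of $K$ at $(x(t),\phi(t))$. By Lemma 1.1, $D(s,t)=A(s)'B(t)$ with semialgebraic maps and at most $N(S,p)$ Lorentz factors.

We may suppose that $A$ and $B$ are bounded. Indeed, if the values of either map in a Lorentz factor lie on one ray, that factor can be replaced by a half-line. Otherwise each map has two values whose sum is interior to the factor, and since $D$ is bounded, this bounds the other map. A half-line either contributes nothing and can be dropped, or has both components bounded.

Fix all variables but $s_j=\sigma$. For small $\sigma\ge0$ we have $\phi^p=c\,\sigma^p+\psi(\sigma)$, where $c\ge1$, $\psi$ is analytic and $\psi(0)>0$. The first term collects the coordinates of $x$ that vanish at $\sigma=0$. If the rows of $S$ are independent, $\psi$ is constant. If $p<2$, then $\sigma=o(\sigma^{p-1})$. In both cases

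$$\partial_j\phi=\partial_j\phi\big|_{\sigma=0}+\kappa p\,\sigma^{p-1}+o(\sigma^{p-1}),\qquad\kappa>0 .$$

On integrating, we see that the restriction of $D$ to this line satisfies (9).

Put $A^0=A$ and

$$A^j(s_{j+1},\dots,s_{r-1})=\lim_{s_j\to0^+}A^{j-1}(s_j,\dots,s_{r-1}),$$

and define $B^j$ likewise. These limits exist and are bounded and semialgebraic. By continuity they factor $D$ on the face $s_1=\dots=s_j=0$.

Start from the constant pair $(A^{r-1},B^{r-1})$, and choose $s_{r-1},\dots,s_1$ in that order. At the step for $s_j$, Lemma 5.1 provides a value at which $(A^{j-1},B^{j-1})$ has at least $\ell-1$ more active factors than $(A^j,B^j)$. At the end at least $(r-1)(\ell-1)$ factors are active. ∎

For $p>2$ some hypothesis on $S$ is needed. When $p$ is an even integer, Hilbert's identity writes $|x|^p$ as a sum of $p$'th powers of real linear forms [13]. This gives matrices of every rank with $N(S,p)\le1$. We do not determine $N(S,p)$ for general $S$ when $p>2$, nor the best possible additive term in Theorem 4.1.

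Next we show that no bound in terms of $p$ and the number of variables holds for a system of norm constraints. The *non-negative rank* of a matrix is the least number of non-negative matrices of rank one that sum to it. We use the following consequence of [7] and [17].

THEOREM. *If the $2m$ coordinates of the vertices of a convex $m$-gon are algebraically independent over the rationals, then the matrix of slacks of its edge inequalities at its vertices has non-negative rank at least $\sqrt{2m}$.*

THEOREM 5.2. *For every rational $p>1$ and every $m\ge3$ there is a cone $K_m\subset R^9$, defined by $m$ constraints $\|S_jx\|_p\le h_j'x$ in which each $S_j$ has two rows, such that $N(K_m)\ge\sqrt{2m}$.*

PROOF. Take such a polygon. Append a coordinate $1$ to its vertices to get $w_i\in R^3$, and write its edge inequalities as $c_j'w\ge0$. Let $K_m$ consist of the triples $(x^1,x^2,x^3)$ of vectors in $R^3$ with

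$$\|(c_j'x^1,\,c_j'x^2)\|_p\le c_j'x^3\qquad(j=1,\dots,m).$$

For $s,t\in[1,2]$ put $\phi(s)=\|(1,s)\|_p$, and let $\gamma(t)$ be the gradient of the $p$ norm at $(1,t)$. Then $D(s,t)=\phi(s)-\gamma_1(t)-\gamma_2(t)s$ is zero for $s=t$ and positive otherwise.

The points $(w_i,\,sw_i,\,\phi(s)w_i)$ lie in $K_m$. The functionals $c_j'(x^3-\gamma_1(t)x^1-\gamma_2(t)x^2)$ lie in $K_m^*$. Lemma 1.1 gives semialgebraic maps, with at most $N(K_m)$ Lorentz factors, such that

$$(c_j'w_i)\,D(s,t)=A(i,s)'B(j,t).$$

Restrict $s$ and $t$ to an interval on which the component of each $A(i,\cdot)$ and $B(j,\cdot)$ in each factor is identically zero or nowhere zero. For $s=t$ the left side vanishes for all $i$ and $j$, so the half-lines contribute nothing. For the same reason, in any Lorentz factor $l$ that contributes, all the $A(i,s)$ are multiples of one vector $(1,u_l(s))$ with $|u_l(s)|=1$, and all the $B(j,s)$ are multiples of $(1,-u_l(s))$. Hence

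$$(c_j'w_i)\,D(s,t)=\sum_l\alpha_l(i,s)\,\beta_l(j,t)\,\big(1-u_l(s)'u_l(t)\big),$$

with $\alpha_l,\beta_l\ge0$. Fixing $s\ne t$ shows that the slack matrix $(c_j'w_i)$ has non-negative rank at most $N(K_m)$. ∎

## 6. Duality

We finish by carrying the bounds over to the dual problem.

THEOREM 6.1. *For $C=\{S'v\mid\|v\|_q\le1\}$ we have $N(C)=N(S,p)$.*

PROOF. The cone dual to the epigraph of $\|Sx\|_p$ is

$$\hat C=\{(S'v,\sigma)\mid\|v\|_q\le\sigma\}.$$

Condition (iii) of Lemma 1.1 is symmetric between a cone and its dual, so $N(\hat C)=N(S,p)$. Putting $\sigma=1$ gives $N(C)\le N(\hat C)$.

Conversely, multiply the constant terms in a system for $C$ by a new variable $\sigma\ge0$. A solution with $\sigma=0$ is a recession direction of the original system, and it projects to $0$ because $C$ is bounded. The new system therefore describes $\hat C$. ∎

The dual of $(P)$ in [10] can be written as

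$$(D)\qquad\text{Maximize } f(u)-y'g(u)+u'[\nabla y'g(u)-\nabla f(u)]$$

$$\text{subject to }\ \nabla y'g(u)-\nabla f(u)\in C,\qquad y\ge0 .$$

For $p=2$, membership of $C$ is expressed by linear equations and the single quadratic constraint of [9]. For any rational $p=a/b>1$, Theorems 4.1 and 6.1 express it by linear conditions and at most $(r-1)\lceil\log_2a\rceil+3(r+2)^3$ square roots, whatever the number of rows of $S$. For $1<p<2$, Theorem 5.1 shows that no matrix of rank $r$ allows fewer than $(r-1)(\lceil\log_2a\rceil-1)$.

**References**

[1] A. Ben-Tal and A. Nemirovski, 'On polyhedral approximations of the second-order cone', *Math. Oper. Res.* 26 (2001), 193–205.

[2] V. Blanco and M. Martínez-Antón,  'On minimal extended representations of generalized power cones', arXiv:2311.10470.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, (1998).

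[4] M. B. Cohen and R. Peng, '$\ell_p$ row sampling by Lewis weights', in *Proceedings 47th ACM Symposium on Theory of Computing*, (2015), 183–192.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, (1998).

[6] H. Fawzi and M. Safey El Din, 'A lower bound on the positive semidefinite rank of convex bodies', arXiv:1705.06996.

[7] S. Fiorini, T. Rothvoß and H. R. Tiwary, 'Extended formulations for polygons', *Discrete Comput. Geom.* 48 (2012), 658–668.

[8] J. Gouveia, P. A. Parrilo and R. R. Thomas, 'Lifts of convex sets and cone factorizations', *Math. Oper. Res.* 38 (2013), 248–264.

[9] B. Mond, 'A class of nondifferentiable mathematical programming problems', *J. Math. Anal. Appl.* 46 (1974), 169–174.

[10] B. Mond and M. Schechter, 'A programming problem with an $L_p$ norm in the objective function', *J. Austral. Math. Soc. Ser. B* 19 (1976), 333–342.

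[11] Y. Morenko, A. Vinel, Z. Yu and P. Krokhmal, 'On $p$-norm linear discrimination', *European J. Oper. Res.* 231 (2013), 784–789.

[12] B. Reznick, 'Forms derived from the arithmetic-geometric inequality', *Math. Ann.* 283 (1989), 431–464.

[13] B. Reznick, *Sums of Even Powers of Real Linear Forms*, Mem. Amer. Math. Soc. 96, no. 463, (1992).

[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N.J., (1970).

[15] C. Scheiderer, 'Second-order cone representation for convex subsets of the plane', arXiv:2004.04196.

[16] J. Wang, 'Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation', arXiv:2206.05924.

[17] M. Yannakakis, 'Expressing combinatorial optimization problems by linear programs', *J. Comput. System Sci.* 43 (1991), 441–466.
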